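\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{alg}{Algorithm}

\newcommand{\subcond}{\ensuremath{\mathsf{SUBCOND}}}
\newcommand{\Main}{\ensuremath{\mathsf{ClassEstimate}}}
\newcommand{\Compress}{\ensuremath{\mathsf{Compress}}}
\newcommand{\Search}{\ensuremath{\mathsf{Search}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HMM}{\mathrm{HMM}}
\newcommand{\dtv}{d_{TV}}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\aff}{\mathrm{aff}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\key}{\mathrm{key}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

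\title{Distance Estimation to Classes of\\ High-Dimensional Discrete Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subcube conditional sampling (\subcond) allows the total variation distance between two distributions on $\Sigma^n$ to be estimated with polynomially many queries. We study the distance from an arbitrary distribution to an entire class of models. Fix the alphabet, the additive error $\eps$ and the number of states $r$. Let the order or tree of the variables be given, and let the parameters vary with the position.

For product distributions, Markov chains, tree-structured Bayesian networks, probabilistic deterministic automata, and mixtures of a fixed number of models from one such class, we estimate the distance in polynomial time. We also find a member of the class that is within $\eps$ of being closest. For hidden Markov models and latent tree models we do the same with polynomially many queries and time $\exp((\log n)^{O(r)})$. This running time has the right form. Under the randomized Exponential Time Hypothesis, for $r\ge 33$, time $\exp((\log n)^{\Omega(r)})$ is needed to tell whether a distribution on $\{0,1\}^n$ is at distance at most $0.01$ or at least $0.99$ from the $r$-state hidden Markov models.
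\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

For a distribution $P$ over $\Sigma^n$ and a class $\M$ of distributions over the same domain, the total variation (TV) distance from $P$ to $\M$ is
\[
\dtv(P,\M)=\inf_{Q\in\M}\dtv(P,Q),\qquad \dtv(P,Q)=\frac12\sum_{z\in\Sigma^n}|P(z)-Q(z)|.
\]
We want a number $\kappa$ and a model $\hat Q\in\M$ such that, with probability at least $2/3$,
\begin{equation}\label{eq:goal}
|\kappa-\dtv(P,\M)|\le\eps\qquad\text{and}\qquad \dtv(P,\hat Q)\le\dtv(P,\M)+\eps .
\end{equation}
The first guarantee gives a tolerant tester for $\M$ at every pair of thresholds. The second is proper agnostic learning with approximation factor one. Nothing is assumed about $P$.

Ordinary samples do not suffice: even testing whether $P$ is a product distribution on $\{0,1\}^n$ takes $2^{\Omega(n)}$ of them \citep{ADK15}. The \subcond{} oracle returns a sample conditioned on given values of some coordinates. \citet{KMP25} showed that it brings the cost of estimating $\dtv(P,Q)$ down to a polynomial. Their estimator measures how far a sampler or a generative model is from one specified distribution.

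Often the specification is structural. We may ask how far the outputs of a sampler are from being independent, or how much of the behavior of a generator can be reproduced with $r$ states of memory. Such classes contain exponentially many well-separated distributions, so we cannot compare $P$ with each of them. We show that the search can be done efficiently for classes of bounded memory, and we determine the price of that memory being hidden.

Our results concern latent tree models, defined in Section~\ref{sec:models}. Such a model passes a state from $[r]$ down a binary tree, using one table of probabilities at each node, and emits one symbol at each leaf. Hidden Markov models (HMMs) are the main example. Throughout, different nodes may use different tables, $n\ge2$, and $\eps\in(0,1/2)$.

\begin{theorem}\label{thm:hidden}
Let $\M$ be a class of $r$-state latent tree models over $\Sigma^n$, specified by a tree and a list of at most $L$ allowed tables at each node. Given \subcond{} access to any $P$, the algorithm \Main{} achieves \eqref{eq:goal}. It makes $(n|\Sigma|)^{O(1)}\Delta$ queries and runs in time $(L|\Sigma|)^{O(1)}2^{\Delta}$, where $\Delta=(\eps^{-1}\log(nr))^{O(r)}$.
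\end{theorem}

A model is \emph{unambiguous} if its output determines all of its states. For such models the time is polynomial, and it stays polynomial for mixtures of a fixed number of them.

\begin{theorem}\label{thm:unamb}
Suppose in addition that every model in $\M$ is unambiguous. Then \Main{} achieves \eqref{eq:goal} for the class of all mixtures of $k$ members of $\M$. It makes $(n|\Sigma|)^{O(1)}\Delta$ queries and runs in time $(L^k|\Sigma|)^{O(1)}n^{\Delta}$, where $\Delta=(2^kr/\eps)^{O(k^2)}$.
\end{theorem}

Rounding the parameters of the usual continuous families gives the following.

\begin{corollary}\label{cor:classes}
Fix $\Sigma$, $r$, $k$ and $\eps$. With $\mathrm{poly}(n)$ \subcond{} queries, \eqref{eq:goal} can be achieved
\begin{enumerate}
\item[(a)] in time $\mathrm{poly}(n)$ for product distributions, Markov chains, Bayesian networks on a given tree, $r$-state probabilistic deterministic automata, and mixtures of $k$ members of any one of these classes;
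\item[(b)] in time $\exp((\log n)^{O(r)})$ for the class $\HMM_r$ of all $r$-state hidden Markov models.
\end{enumerate}
\end{corollary}

The bound in (b) is best possible up to the constant in $O(r)$, assuming the randomized Exponential Time Hypothesis (ETH).

\begin{theorem}\label{thm:lower}
Assume randomized ETH. Fix $r\ge33$ and $\eps\in(0,1/2)$, and let $\ell=\lfloor(r-21)/6\rfloor$. For $P$ over $\{0,1\}^n$, no bounded-error algorithm running in time
\[
\exp\Big(o\big((\log n/\log\log n)^{\ell}\big)\Big)
\]
distinguishes $\dtv(P,\HMM_r)\le\eps$ from $\dtv(P,\HMM_r)\ge1-\eps$. This holds even if the algorithm has both \subcond{} access to $P$ and an explicit description of $P$.
\end{theorem}

We now sketch the ideas. The algorithm starts from the identity
\begin{equation}\label{eq:mellin}
1-\dtv(P,Q)=\frac1{2\pi}\int_{\mathbb R}\frac{\ip{P^{1/2+\ii\omega}}{Q^{1/2+\ii\omega}}}{1/4+\omega^2}\,d\omega ,
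\end{equation}
where powers are entrywise. Each $P^{1/2+\ii\omega}$ is a unit vector, and \subcond{} lets us evaluate a close substitute for it and sample from its squared entries. Split the coordinates at a node of the tree and view $Q$ as a matrix. If $Q$ is unambiguous, every entrywise power of this matrix has rank at most $r$. The problem then becomes one of maximizing a sum of inner products with low-rank tensors, to which methods from quantum state learning apply.

Hidden states change the picture. The matrix $Q$ still has rank at most $r$, but its powers do not. To approximate them with error $1/n$, we record the order of magnitude of each of the $r$ posterior probabilities. This gives $(\log n)^{O(r)}$ cells and leads to Theorem~\ref{thm:hidden}. The lower bound uses such cells as addresses for the variables of a Boolean formula.

\paragraph{Organization}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:alg} presents \Main{} and proves Theorems~\ref{thm:hidden} and~\ref{thm:unamb}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}, and Section~\ref{sec:conclusion} lists open problems. Proofs of the sampling and compression tools, which we adapt from earlier work, are in the Appendix.

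\section{RELATED WORK}\label{sec:related}

\citet{BGMV20} reduced distance estimation to sampling and evaluating probabilities, and \citet{KMP25} supplied the evaluations in the \subcond{} model. \citet{Adar25} and \citet{PTXZ26} lowered the query complexity to essentially quadratic in $n$. These works compare two distributions. For the class of product distributions, \citet{BC18} and \citet{AFL24} gave \subcond{} testers, which are only required to accept when the distance is zero.

On the learning side, \citet{KKMZ23} and \citet{LM25} learn HMMs from conditional samples. The latter algorithm is polynomial in the number of states. It assumes that $P$ itself has low rank, and its output need not be an HMM. With ordinary samples there is a barrier even for product distributions. If $P$ is at distance $\mathrm{opt}$ from that class, efficient statistical query algorithms cannot reach error $O(\mathrm{opt})$ \citep{ADKL25}. To our knowledge, no polynomial-time algorithm achieving \eqref{eq:goal} was known for any class in Corollary~\ref{cor:classes}.

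The closest techniques come from quantum learning. \citet{Bakshi25} and \citet{BHN26} find the product state closest in fidelity to an unknown state. \citet{CC26} do so for matrix product states and tree tensor networks. They learn improperly, compress the result to a bond dimension independent of $n$ by shrinking singular values, and then run a dynamic program. We follow this plan, and our routines \Compress{} and \Search{} are versions of those steps. Their ingredients go back to the hierarchical SVD \citep{Gra10}, Frequent Directions \citep{Lib13}, and the dynamic programs of \citet{SC10} and \citet{AAI10}. We replace quantum measurements by the sampling estimator of \citet{VdN11} and \citet{Tang19}. Identity \eqref{eq:mellin} is known from the theory of homogeneous kernels \citep{HB05,VZ12}.

Our contributions are the reduction from TV distance to this framework, its extension to mixtures and hidden states, and the lower bound. The last shows that the analogy with quantum states has a limit. A constant bond dimension gives a polynomial-time approximation scheme for fidelity, whereas under ETH a constant number of hidden states does not give one for TV distance.

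\paragraph{Lower Bounds}
Well-known hardness results for HMMs use a growing alphabet \citep{AW92}, or allow only ordinary samples \citep{MR05}. In Theorem~\ref{thm:lower} the alphabet is binary, the number of states is constant, and $P$ is explicit. Our reduction passes through low-rank matrix completion, using a coloring gadget in the style of \citet{Pee96} and \citet{HMRW14}.

\section{NOTATIONS AND PRELIMINARIES}\label{sec:prelim}

The \emph{overlap} of two distributions is $\ov(P,Q)=\sum_z\min(P(z),Q(z))=1-\dtv(P,Q)$. For $\mathrm{Re}\,s>0$ we put $q^s=e^{s\ln q}$ and $0^s=0$. We write $\ip fg=\sum_z\overline{f(z)}g(z)$. The Euclidean or Frobenius norm is $\|\cdot\|$, and the operator norm is $\|\cdot\|_{\op}$. A \emph{contraction} is a matrix of operator norm at most one. Algorithms are described in exact arithmetic, and polynomially many bits of precision suffice.

Randomized ETH \citep{IP01} states that for some $c>0$, no bounded-error algorithm decides 3-SAT on $M$ variables in time $O(2^{cM})$.

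\subsection{Latent Tree Models}\label{sec:models}

Fix a rooted binary tree with leaves $1,\dots,n$, and hence $2n-1$ nodes. An internal node $v$ has children $v0$ and $v1$, and $I_v$ is the set of leaves below $v$. The \emph{matrix at $v$} of a vector in $\mathbb C^{\Sigma^n}$ has rows indexed by $x\in\Sigma^{I_v}$ and columns by $y\in\Sigma^{[n]\setminus I_v}$.

\begin{definition}
An \emph{$r$-state latent tree model} gives each node $v$ a random state $H_v\in[r]$, with state $1$ at the root. The \emph{table} of an internal node is the conditional law of $(H_{v0},H_{v1})$ given $H_v$. The table of a leaf $v$ is the conditional law of its symbol $X_v\in\Sigma$ given $H_v$. The model is the distribution of $(X_1,\dots,X_n)$. A \emph{class} is given by a set $\Theta_v$ of allowed tables for each node, and it contains every model formed from allowed tables.
\end{definition}

For a model $Q$ and a node $v$, conditioning on $H_v$ gives
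\begin{equation}\label{eq:split}
Q(x,y)=\sum_{h\in[r]}a_h(x)b_h(y).
\end{equation}
Here $a_h$ is the output distribution of the subtree of $v$ started in state $h$, and $b_h(y)$ is the probability that $H_v=h$ and the other leaves emit $y$. The $a_h$ depend only on the tables in the subtree of $v$, and the $b_h$ only on the remaining tables. If $Q$ is unambiguous, at most one term of \eqref{eq:split} is nonzero for each $(x,y)$.

An HMM has a Markov chain $H_1,\dots,H_n$ on $[r]$ and draws each $X_t$ given $H_t$. To represent it, take the tree whose $t$-th internal node has leaves $\{t,\dots,n\}$. The root draws $(H_1,H_2)$. Every later internal node copies its state to leaf $t$ and draws the next state.

The classes in Corollary~\ref{cor:classes}(a) are unambiguous. Product distributions have $r=1$, and Markov chains are HMMs with $X_t=H_t$. In a probabilistic deterministic automaton, the $t$-th node draws a symbol and a next state, and each pair of state and symbol allows only one next state. In a tree-structured Bayesian network, a variable with $c$ children becomes a path of $c$ internal nodes ending in its leaf. Each of these nodes copies the variable and draws one child, and the root also draws the first variable.

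\subsection{Sampling and Evaluation}

A vector $f$ is \emph{accessible} if we know $\|f\|$, can evaluate any entry, and, when $f\neq0$, can sample $z$ with probability $|f(z)|^2/\|f\|^2$. The next two lemmas are proved in Appendix~\ref{app:tools}.

\begin{lemma}[after \citealp{Adar25}]\label{lem:sim}
Using $O(n^2|\Sigma|/\eps^2)$ \subcond{} queries per request, we can exactly sample and evaluate a single random distribution $\tilde P$ such that $\dtv(P,\tilde P)\le\eps$ with probability at least $19/20$.
\end{lemma}

This lemma is our only use of the oracle, and it conditions only on prefixes. It makes every vector $\tilde P^{1/2+\ii\omega}$ accessible.

\begin{lemma}[\citealp{VdN11,Tang19}]\label{lem:ip}
Let $f$ be accessible with $\|f\|\le1$. Let $g$ be a vector that we can evaluate, with $\|g\|\le b$. Then $\ip fg$ can be estimated to error $\eta\le b$, with probability $1-\delta$, using $O(b^2\eta^{-2}\log(2/\delta))$ samples and evaluations.
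\end{lemma}

\subsection{Tree Sketches}\label{sec:sketch}

A \emph{sketch} of width $R$ consists of a contraction $C_v$ with at most $R$ rows for each node. It defines contractions $G_v$ and $F_v$ on $\mathbb C^{\Sigma^{I_v}}$ by
\[
F_v=C_vG_v,\qquad G_v=\begin{cases}I&\text{if $v$ is a leaf,}\\ F_{v0}\otimes F_{v1}&\text{otherwise.}\end{cases}
\]
We write $F$ for $F_v$ at the root. For every $v$, the map $F$ equals $F_v\otimes I$ followed by a contraction.

The rows of $F_v$ and $G_v$ are accessible in time $\mathrm{poly}(n,|\Sigma|,R)$. Entries are computed from the recursion. If $\Pi=\Pi_0\otimes\Pi_1$ is the coordinate projection onto a subcube, then
\[
F_v\Pi F_v^*=C_v\big(F_{v0}\Pi_0F_{v0}^*\otimes F_{v1}\Pi_1F_{v1}^*\big)C_v^* .
\]
This gives the squared norm of any row on any subcube, so we can sample one coordinate at a time.

A vector is \emph{$(d,\tau)$-thin} if its norm is at most one and its matrix at every node is within Frobenius distance $\tau$ of a matrix of rank at most $d$.

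\section{\Main: AN ESTIMATOR FOR THE DISTANCE TO A CLASS}\label{sec:alg}

We describe a member of the class by one \emph{choice} per node. In Theorem~\ref{thm:hidden} a choice is a table. In Theorem~\ref{thm:unamb} it is a $k$-tuple of tables, and the choice at the root also contains the mixing weights. We restrict these weights to multiples of $1/\lceil k/\eps\rceil$, which changes the distance to the class by at most $\eps$. Given a node $v$, we write $Q=(\alpha,\beta)$, where $\alpha$ lists the choices in the subtree of $v$ and $\beta$ lists the others.

\begin{definition}\label{def:exp}
An \emph{expansion} with parameters $J,W,d\ge1$ consists of coefficients $c_j\in\mathbb C$ with $\sum_j|c_j|\le W$, frequencies $\omega_j\in\mathbb R$, and vectors $\phi_j(Q)$ of norm at most one, for $j\in[J]$. With $\tau=\eps/(nW)$, we require the following.
\begin{enumerate}
\item[(E1)] For every distribution $P$ and every $Q$ in the class,
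\[
\Big|\ov(P,Q)-\sum_jc_j\ip{P^{1/2+\ii\omega_j}}{\phi_j(Q)}\Big|\le\eps .
\]
\item[(E2)] For all $j$, $v$ and $Q=(\alpha,\beta)$, the matrix of $\phi_j(Q)$ at $v$ is within Frobenius distance $\tau$ of $U_{j,v}(\alpha)V_{j,v}(\beta)^{\mathsf T}$. Both factors have at most $d$ columns and norm at most $d$. Entries of $U_{j,v}(\alpha)$ can be computed in time polynomial in $d$ and the size of $\alpha$.
\end{enumerate}
\end{definition}

\begin{alg}[\Main]\leavevmode
\begin{enumerate}
\item Set up $\tilde P$ by Lemma~\ref{lem:sim}, and compute an expansion by Lemma~\ref{lem:exp}.
\item For each $j\in[J]$, let $(F^j,\hat\psi_j)\gets\Compress(\tilde P^{1/2+\ii\omega_j},d,\eps/W)$.
\item Let $\mathcal L\gets\Search(F^1,\dots,F^J)$.
\item Draw $O(\eps^{-2}\log(2|\mathcal L|))$ samples $z\sim\tilde P$. For each $Q\in\mathcal L$, let $\kappa_Q$ be the average of $\max(0,1-Q(z)/\tilde P(z))$. Return the smallest $\kappa_Q$ and its model.
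\end{enumerate}
\end{alg}

\begin{alg}[$\Compress(\psi,d,\gamma)$]\leavevmode
\begin{enumerate}
\item Build a sketch $F'$ of width $R'=\lceil4nd/\gamma^2\rceil$ in post-order. At $v$, view $\psi$ as its matrix at $v$, and estimate $G'_v\psi\psi^*G_v'^*$ by a Hermitian matrix to operator-norm error $\gamma^2/(8nd)$. The rows of $C'_v$ are the adjoints of its top $R'$ orthonormal eigenvectors, or of all of them if there are fewer.
\item Estimate $F'\psi$ to error $\gamma$ by a vector $e$ with $\|e\|\le1$. Put $\psi'=F'^*e$.
\item Build a sketch $F$ of width $R=\lceil d/\gamma^2\rceil$ in post-order. At $v$, apply all the $C_u$ chosen so far to $\psi'$. View the result as a matrix $Y$ whose rows are indexed by the input of $C_v$. Let $YY^*$ have eigenvalues $\mu_1\ge\mu_2\ge\cdots$ and orthonormal eigenvectors $e_1,e_2,\dots$. Put $\mu=\mu_{R+1}$, or $\mu=0$ if there are at most $R$ eigenvalues. The rows of $C_v$ are $\sqrt{1-\mu/\mu_i}\,e_i^*$ for $\mu_i>\mu$, padded with zero rows.
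\item Return $F$ and $\hat\psi=F\psi'$.
\end{enumerate}
\end{alg}

\begin{alg}[$\Search(F^1,\dots,F^J)$]
Let $R$ be the width of the sketches, and put $\xi=\tau/(4d\sqrt{Rd})$. Carry out the following steps for each node $v$ in post-order, and return the list at the root.
\begin{enumerate}
\item Form all candidates $\alpha$ consisting of a choice at $v$ and, if $v$ is internal, one member of each of $\mathcal L_{v0}$ and $\mathcal L_{v1}$.
\item For each candidate, estimate all entries of the matrices $F^j_vU_{j,v}(\alpha)$, $j\in[J]$, to error $\xi$ by numbers of modulus at most $d$. Round their real and imaginary parts to the nearest multiples of $\xi$. Call the result the \emph{signature} of $\alpha$.
\item Let $\mathcal L_v$ contain one candidate for each signature that occurs.
\end{enumerate}
\end{alg}

\subsection{High-Level Overview}

The expansion replaces the overlap by $J$ inner products. \Compress{} moves each of them into a small space, and its guarantee holds for all thin vectors at once. After that, the choices inside a subtree matter only through their signature, so \Search{} needs just one representative per signature.

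\Search{} rounds at every node, so it must work to precision about $1/n$. Its lists therefore have size roughly $n^{O(JRd)}$, and it is essential that $R$ has no polynomial dependence on $n$. This is why \Compress{} has two passes. The first uses samples to obtain an explicit vector. The second, which makes no queries, reduces the width to about $d/\gamma^2$. The running time is then governed by $d$, which is constant for unambiguous models and polylogarithmic for hidden ones.

\subsection{Theoretical Analysis}

The theorems follow from three lemmas, which we prove afterwards.

\begin{lemma}\label{lem:exp}
Expansions with the following parameters can be computed.
\begin{enumerate}
\item[(a)] For mixtures of $k$ unambiguous $r$-state models: $J,W\le(2^k/\eps)^{O(k^2)}$ and $d=r^k$.
\item[(b)] For arbitrary $r$-state models: $J,W\le\eps^{-O(1)}$ and $d\le(\eps^{-1}\log(nr))^{O(r)}$.
\end{enumerate}
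\end{lemma}

\begin{lemma}\label{lem:compress}
Let $\psi$ be an accessible unit vector. Then $\Compress(\psi,d,\gamma)$ can be implemented with $\mathrm{poly}(n,|\Sigma|,d,1/\gamma,\log(1/\delta))$ time, samples and evaluations. It returns $\|\hat\psi\|\le1$, and with probability $1-\delta$ every $(d,\tau)$-thin vector $\phi$ satisfies
\[
|\ip\psi\phi-\ip{\hat\psi}{F\phi}|\le3\gamma+4n\tau .
\]
\end{lemma}

Define the \emph{score} of a model by $S(Q)=\mathrm{Re}\sum_jc_j\ip{\hat\psi_j}{F^j\phi_j(Q)}$.

\begin{lemma}\label{lem:search}
\Search{} makes no queries, and each of its lists has size at most $\mathcal N=O(d/\xi)^{2JRd}$. With probability at least $19/20$, its output contains a model of score at least $\max_QS(Q)-6\eps$.
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:hidden} and~\ref{thm:unamb}]
Use $\delta=1/(20J)$ in each call to \Compress. In the last step, $\kappa_Q$ has mean $\dtv(\tilde P,Q)$. By Hoeffding's inequality, all the $\kappa_Q$ are within $\eps$ of their means with probability at least $19/20$. So all four steps succeed with probability at least $4/5$, and we assume that they do.

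By (E2), each $\phi_j(Q)$ is $(d,\tau)$-thin. Thus (E1) and Lemma~\ref{lem:compress} give, for every $Q$ in the class,
\[
|S(Q)-\ov(\tilde P,Q)|\le\eps+W(3\eps/W+4n\tau)=8\eps .
\]
By Lemma~\ref{lem:search}, some member of $\mathcal L$ is within $22\eps$ of being closest to $\tilde P$. The final selection loses at most $2\eps$, and so does replacing $\tilde P$ by $P$. Rounding the mixing weights loses at most $\eps$. The same bounds apply to $\kappa$. Running the algorithm with $\eps/30$ in place of $\eps$ gives \eqref{eq:goal}.

For the cost, put $D=JWdrk/\eps$. Then $R\le D^{O(1)}$ and $\log\mathcal N\le D^{O(1)}\log n$. Steps 2 and 4 make $(n|\Sigma|D)^{O(1)}$ queries. If each node has at most $L'$ choices, \Search{} examines at most $2nL'\mathcal N^2$ candidates. The total time is therefore $(L'|\Sigma|)^{O(1)}n^{D^{O(1)}}$. We have $L'=L$ in Theorem~\ref{thm:hidden} and $L'\le L^k(2k/\eps)^k$ in Theorem~\ref{thm:unamb}. Substituting the parameters from Lemma~\ref{lem:exp} finishes both proofs.
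\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:classes}]
In Section~\ref{sec:models}, each class is defined by restricting which table entries may be nonzero. In each row of each table, round the entries down to a grid and add the remainder to an entry that was nonzero. This keeps the model in its class. A grid of spacing $\Theta(\eps/n)$ moves each row by at most $\eps/(4n)$ in TV distance. Coupling node by node, the model moves by at most $\eps/2$. Now apply the theorems with error $\eps/2$ and $L=\mathrm{poly}(n)$.
\end{proof}

For Lemma~\ref{lem:exp} we need a finite version of \eqref{eq:mellin} that separates the components of a mixture.

\begin{claim}\label{claim:fourier}
One can compute a list of triples $(c,T,\omega)$, with $c\in\mathbb C$, $\emptyset\ne T\subseteq[k]$ and $\omega\in\mathbb R^T$, such that for all $p,q_1,\dots,q_k\ge0$ and $q=\sum_tq_t$,
\[
\Big|\min(p,q)-\sum_{(c,T,\omega)}c\;p^{\frac12-\ii\sum_t\omega_t}\prod_{t\in T}q_t^{\frac1{2|T|}+\ii\omega_t}\Big|\le\frac\eps2(p+q).
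\]
The length of the list, $\sum|c|$, all $|\omega_t|$ and the time taken are at most $(2^k/\eps)^{O(k^2)}$.
\end{claim}

\begin{proof}
By inclusion--exclusion, $\min(p,q)=\sum_{T\ne\emptyset}f_T$, where
\[
f_T=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\min\Big(p,\sum_{t\in T'}q_t\Big).
\]
Fix $T$. Let $m_-$ and $m_+$ be the least and greatest of $p$ and the $q_t$ with $t\in T$. Clearly $|f_T|\le2^kp$. Pairing $T'$ with $T'\cup\{t\}$ shows that $|f_T|\le2^kq_t$ for each $t\in T$. Hence $|f_T|\le2^km_-$. If $m_-=0$, then $f_T$ and all terms with this $T$ vanish, so assume $m_->0$.

Let $m=p^{1/2}\prod_{t\in T}q_t^{1/(2|T|)}$ and $u_t=\ln(q_t/p)$. The number $m$ is a geometric mean in which every weight is at least $1/(2k)$. Therefore
\begin{equation}\label{eq:gm}
m_-\le m\le m_+(m_-/m_+)^{1/(2k)}\le(p+q)e^{-\|u\|_\infty/(2k)} .
\end{equation}
By homogeneity, $f_T/m$ is a function $g(u)$ of $u$ alone, and $|g|\le2^k$.

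Put $\Gamma=2k\ln(2^{2k+3}/\eps)$. Setting $p=1$ and $q_t=e^{u_t}$ shows that on the box $[-\Gamma,\Gamma]^T$, the function $g$ has Lipschitz constant at most $k2^{k+1}e^{2\Gamma}=(2^k/\eps)^{O(k)}$. Extend its restriction to the box by reflection, to get a Lipschitz function of period $4\Gamma$ in each variable. Let $\tilde g$ be a Fej\'er mean of this extension, of order $(2^k/\eps)^{O(k)}$ in each variable, with uniform error at most $\eps2^{-k-2}$. The Fej\'er kernel is a probability density, so $|\tilde g|\le2^k$ everywhere.

We have $|f_T-m\tilde g(u)|\le\eps2^{-k-2}(p+q)$ for every $u$. Inside the box this follows from $m\le p+q$. Outside it follows from \eqref{eq:gm}, the choice of $\Gamma$, and $|g-\tilde g|\le2^{k+1}$. Each term $c\,m\,e^{\ii\ip\omega u}$ of $m\tilde g(u)$ has the required form, with $|c|\le2^k$. Summing over $T$ gives error at most $\eps(p+q)/4$. The remaining slack lets us compute the coefficients by Riemann sums.
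\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
Property (E2) is trivial at the root, where the matrix has one column. Let $v$ be any other node.

(a) Let $Q=\sum_tw_tQ_t$. Apply Claim~\ref{claim:fourier} with $p=P(z)$ and $q_t=w_tQ_t(z)$, and sum over $z$. This gives (E1), where the triple $(c,T,\omega)$ contributes the frequency $\sum_t\omega_t$ and the vector
\[
\phi(Q)=\prod_{t\in T}(w_tQ_t)^{s_t},\qquad s_t=\frac1{2|T|}+\ii\omega_t .
\]
Write \eqref{eq:split} for each $Q_t$. Since at most one term is nonzero, the power can be taken term by term:
\[
\phi(Q)(x,y)=\sum_{h\in[r]^T}\ \prod_{t\in T}a_{t,h_t}(x)^{s_t}\cdot\prod_{t\in T}\big(w_tb_{t,h_t}(y)\big)^{s_t}.
\]
For any nonnegative vectors $f_t$ of total mass at most one, the AM--GM inequality gives $\|\prod_tf_t^{s_t}\|^2=\sum_z\prod_tf_t(z)^{1/|T|}\le1$. So $\phi(Q)$ and all columns of both factors have norm at most one. This proves (E2), with no error and $d=r^k$.

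(b) The case $k=1$ of the claim gives (E1) with vectors $\phi(Q)=Q^s$. Here $\mathrm{Re}\,s=1/2$ and $|s|\le\sigma$, for some $1\le\sigma\le\eps^{-O(1)}$. In \eqref{eq:split}, put $\bar a=\sum_ha_h$ and $\bar b=\sum_hb_h$. Where $\bar a$ or $\bar b$ vanishes, we set the corresponding row of $U$ or $V$ to zero. Elsewhere define the probability vectors $\pi=(a_h(x)/\bar a(x))_h$ and $\nu=(b_h(y)/\bar b(y))_h$. Then
\[
Q(x,y)^s=\bar a(x)^s\,\bar b(y)^s\,\ip\pi\nu^s,\qquad\|\bar a^s\|=\sqrt r,\qquad\|\bar b^s\|=1 .
\]
It suffices to approximate $\ip\pi\nu^s$ uniformly, to error $\eta=\tau/\sqrt r$, by a short sum of products.

Let $\zeta=(\eta/(4\sigma))^2$ and $\pi'_h=\max(\pi_h,\zeta)$. Replacing $\pi$ by $\pi'$ changes $\ip\pi\nu$ by at most $\zeta$. For $u,u'\ge0$, integrating the derivative gives $|u^s-u'^s|\le2\sigma\sqrt{|u-u'|}$. So this step costs at most $\eta/2$.

Next write $\pi'_h=g_h(1+t_h/(2\sigma))$, where $t_h\in[0,1)$ and $g_h\le1$ lies on the geometric grid $\zeta(1+1/(2\sigma))^{\mathbb N}$. Call $g=(g_h)_h$ the \emph{cell} of $\pi$. There are $O(\sigma\log(1/\zeta))^r$ cells. With the probability vector $\nu'_h=g_h\nu_h/\ip g\nu$, we have
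\[
\ip{\pi'}\nu^s=\ip g\nu^s\Big(1+\frac{\ip t{\nu'}}{2\sigma}\Big)^s=\ip g\nu^s\sum_{i\ge0}\binom si(2\sigma)^{-i}\ip t{\nu'}^i .
\]
Since $|\binom si|\le\sigma^i$, the $i$-th term has modulus at most $2^{-i}$. Truncating after degree $E=\lceil\log_2(2/\eta)\rceil$ costs at most $\eta/2$.

Expand each $\ip t{\nu'}^i$ into monomials $t^e$. The coefficients are multinomial probabilities, so they lie in $[0,1]$. Our approximation now has the form
\[
\sum_{g,e}\big(\mathbf 1[\pi\text{ has cell }g]\;t^e\big)\cdot\chi_{g,e}(\nu),\qquad|\chi_{g,e}|\le1 .
\]
The first factor depends only on $\alpha$ and $x$, and the second only on $\beta$ and $y$. Multiplying them by $\bar a^s$ and $\bar b^s$ gives the columns of $U$ and $V$. Their number is at most $d=O(\sigma(E+1)\log(1/\zeta))^r=(\eps^{-1}\log(nr))^{O(r)}$. We may take $d\ge r$, so both norms are at most $\sqrt{rd}\le d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
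Each entry of $F^j_vU_{j,v}(\alpha)$ pairs an accessible row of norm at most one with an explicit column of norm at most $d$. Lemma~\ref{lem:ip} estimates it without queries to $P$. At a cost logarithmic in the number of estimates, all of them are accurate with probability at least $19/20$. A signature has at most $2JRd$ real entries, each with $O(d/\xi)$ possible values. This bounds the lists.

Suppose that $\alpha$ and $\alpha'$ have the same signature at $v$. Their true entries differ by at most $4\xi$, so
\[
\|F^j_vU_{j,v}(\alpha)-F^j_vU_{j,v}(\alpha')\|\le4\xi\sqrt{Rd}=\tau/d .
\]
Recall that $F^j$ is $F^j_v\otimes I$ followed by a contraction. By (E2), for every $\beta$,
\[
\|F^j\phi_j(\alpha,\beta)-F^j\phi_j(\alpha',\beta)\|\le2\tau+(\tau/d)\,\|V_{j,v}(\beta)\|\le3\tau .
\]
Hence $|S(\alpha,\beta)-S(\alpha',\beta)|\le3W\tau=3\eps/n$.

Start with a model of maximum score and visit the nodes in post-order. When we reach $v$, the choices below its children have already been replaced by members of their lists. So the current choices in the subtree of $v$ form a candidate. Replace them by the member of $\mathcal L_v$ with the same signature. The model stays in the class. After fewer than $2n$ replacements it lies in the list at the root, and its score has dropped by at most $6\eps$.
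\end{proof}

Lemma~\ref{lem:compress} is proved in Appendix~\ref{app:compress}.

\section{A LOWER BOUND FOR HIDDEN MARKOV MODELS}\label{sec:lower}

We encode a formula as a partially filled matrix that has a completion of rank six exactly when the formula is satisfiable. We then plant this matrix in the pairwise correlations of a distribution. In squared Hellinger distance, an error $e$ on top of a much larger mass $K$ costs about $e^2/K$. We can therefore mark an entry as blank by placing a large background mass on it. The main point is that $O(\ell)$ hidden states produce the required background for $M$ variables, using numbers with only $O(M^{1/\ell}\log M)$ bits.

Notation in this section is local. Constants in $O(\cdot)$ may depend on $r$, and $o(1)$ refers to $M\to\infty$.

\subsection{The Construction}

Take a 3-CNF formula with $M$ variables and $O(M^3)$ clauses. Make three copies $x^1,x^2,x^3$ of each variable, use copy $t$ in the $t$-th literal of each clause, and add clauses for $x^1\to x^2\to x^3\to x^1$. This preserves satisfiability. The variables now form three \emph{parts} of size $M$, and each clause has at most one variable from each part.

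\paragraph{The partial matrix}
There are six \emph{colors} $(t,b)\in[3]\times\{0,1\}$. A variable in part $t$ has the \emph{palette} $\{(t,0),(t,1)\}$. The palette of a clause contains one color $(t,b)$ for each of its literals, where $t$ is the part of the variable and $b$ is the value that falsifies the literal.

The \emph{left items} are the variables, a copy of each color, and a star. The \emph{right items} are the clauses, a copy of each color, and a star. For a left item $i$ and a right item $j$, we set
\begin{itemize}
\item $A_{ij}=6$ if both are stars;
\item $A_{ij}=1$ if exactly one is a star, or if they are the same color;
\item $A_{ij}=0$ if they are different colors, or if one is a color and the other is a variable or clause whose palette omits it, or if $i$ is a variable that occurs in the clause $j$.
\end{itemize}
These pairs are \emph{filled}. Two kinds of pairs remain blank. A \emph{palette pair} is a color together with a variable or clause whose palette contains it. A \emph{non-incident pair} is a variable together with a clause in which it does not occur.

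\paragraph{The background}
There are $r-6$ \emph{modes}, numbered $0,\dots,r-7$. For each mode we add one \emph{marker} on each side. Every item or marker $i$ owns two binary coordinates, $(i,+1)$ and $(i,-1)$. All left coordinates precede all right coordinates. Let $N$ be the number of coordinates, so that $M\le N=O(M^3)$, and put
\[
s=\lceil M^{1/\ell}\rceil,\qquad B=N^{14},\qquad\Lambda=B^s,\qquad p=\frac1{8rN^3\Lambda^3B}.
\]

Give the variables of each part distinct keys $\key(i)\in[s]^\ell$. For a clause $j$, let $\key(j,t)$ be the key of its variable in part $t$, or the zero vector if it has none. Each mode $h$ has a weight function $a_h$ with values in $[0,\Lambda]$. Weights not listed below are zero.
\begin{enumerate}
\item Every mode has weight $\Lambda$ on its own two markers.
\item Mode $0$ has weight $1$ on all items.
\item One mode has weight $B$ on all left items, and another has weight $B$ on all right items.
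\item Each of the twelve color items has a mode. It has weight $1$ on that item and weight $B$ on the items that form a palette pair with it.
\item Each triple $(t,e,\rho)\in[3]\times[\ell]\times\{\pm1\}$ has a mode. It has weight $B^{\rho\,\key(i)_e}$ on each variable $i$ of part $t$, and weight $B^{-\rho\,\key(j,t)_e}$ on each clause $j$.
\end{enumerate}
Rules 2--5 use $6\ell+15\le r-6$ distinct modes. Let $K_{ij}=\sum_ha_h(i)a_h(j)$. For a variable and a clause, the modes of rule 5 contribute $2\ell$ to $K_{ij}$ if the keys agree, and at least $B$ otherwise. Thus, for items $i$ and $j$,
\begin{equation}\label{eq:K}
\begin{cases}
1\le K_{ij}\le r&\text{for filled pairs,}\\
K_{ij}=B+1&\text{for palette pairs,}\\
K_{ij}\ge B&\text{for non-incident pairs, and for $i,j$ on the same side (possibly equal).}
\end{cases}
\end{equation}

\paragraph{The distribution}
Identify $z\in\{0,1\}^N$ with its set of ones. Put $\pi(z)=0$ if $|z|\ge3$. If $z=\{(i,\sigma),(j,\sigma')\}$ for a filled pair $(i,j)$, put
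\[
\pi(z)=p^2\big(K_{ij}+\sigma\sigma'A_{ij}/36\big).
\]
For all other $z$ with $|z|\le2$, put $\pi(z)=\sum_h\prod_{(i,\sigma)\in z}p\,a_h(i)$. Then $\pi\ge0$, and its total mass $Z$ satisfies $1\le Z\le2r$. Finally let
\[
P_0=\pi/Z,\qquad m=\lceil ZN^{11}/p^2\rceil,\qquad P=P_0^{\otimes m},\qquad n=mN .
\]

\subsection{Theoretical Analysis}

Write $\aff(P,Q)=\ip{\sqrt P}{\sqrt Q}=1-\frac12\|\sqrt P-\sqrt Q\|^2$. We use the standard inequalities $1-\aff\le\dtv\le\sqrt{1-\aff^2}$.

\begin{lemma}\label{lem:yes}
If the formula is satisfiable, some mixture $Q_0$ of $r$ product distributions satisfies $\aff(P_0,Q_0)\ge1-2p^2N^{-12}/Z$.
\end{lemma}

\begin{lemma}\label{lem:no}
Suppose that the formula is unsatisfiable and $M$ is large. Let $Q_0$ be any distribution whose matrix, with left coordinates indexing rows and right coordinates indexing columns, has rank at most $r$. Then $\aff(P_0,Q_0)\le1-p^2N^{-10}/(2Z)$.
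\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that the formula is satisfiable, and take $Q_0$ from Lemma~\ref{lem:yes}. Then $Q=Q_0^{\otimes m}$ is an $r$-state HMM, which draws a fresh component at the start of each block and keeps it through the block. We have $\aff(P,Q)=\aff(P_0,Q_0)^m\ge1-O(1/N)$. Hence $\dtv(P,\HMM_r)=o(1)$.

Suppose that the formula is unsatisfiable, and let $Q$ be any $r$-state HMM. Condition on the outputs of all blocks before a given block. The two sides of this block are independent given the state at its last left coordinate. So Lemma~\ref{lem:no} applies to the conditional law of the block. Summing out the blocks from last to first gives
\[
\aff(P,Q)\le\big(1-p^2N^{-10}/(2Z)\big)^m\le e^{-N/2}.
\]
Hence $\dtv(P,\HMM_r)=1-o(1)$.

The table of $P_0$ can be written down in time $\mathrm{poly}(M)$. A \subcond{} query can be answered block by block in time $\mathrm{poly}(n)$. Our parameters give $\log n=\Theta(M^{1/\ell}\log M)$. Thus $(\log n/\log\log n)^\ell=O(M)$, and $n=2^{o(M)}$ because $\ell\ge2$. An algorithm as in the theorem would therefore decide 3-SAT in time $2^{o(M)}$.
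\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:yes}]
Fix a satisfying assignment. We give each item and marker a vector $u_i\in\mathbb R^6$, with coordinates indexed by colors. Markers get $0$, stars get the all-ones vector, and the color $c$ gets the basis vector $e_c$. A variable of part $t$ with value $b$ gets $e_{(t,b)}$. Each clause picks one of its true literals and gets the basis vector of the corresponding color in its palette. This color differs from the colors of all variables in the clause. So $\ip{u_i}{u_j}=A_{ij}$ for every filled pair.

Let $\xi_1,\dots,\xi_7\in\mathbb R^6$ be the vertices of a regular simplex, with $\sum_c\xi_c=0$ and $\frac17\sum_c\xi_c\xi_c^{\mathsf T}=I$. Then $\|\xi_c\|^2=6$, so $|\ip{u_i}{\xi_c}|\le6$. For all $z\in\{0,1\}^N$ define
\[
\mu(z)=\sum_{h=1}^{r-7}\ \prod_{(i,\sigma)\in z}p\,a_h(i)+\frac17\sum_{c=1}^7\ \prod_{(i,\sigma)\in z}p\,a_0(i)\Big(1+\frac{\sigma\ip{u_i}{\xi_c}}6\Big).
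\]
This is a sum of $r$ nonnegative product measures. Let $Q_0$ be its normalization.

For $|z|\le1$ we have $\mu(z)=\pi(z)$. For $z=\{(i,\sigma),(j,\sigma')\}$ we have
\[
\mu(z)=p^2\big(K_{ij}+\sigma\sigma'\ip{u_i}{u_j}/36\big).
\]
This equals $\pi(z)$ if the pair is filled or contains a marker. Otherwise $|\mu(z)-\pi(z)|\le p^2$, and \eqref{eq:K} gives $\pi(z)\ge p^2B$. In that case
\[
\big(\sqrt{\mu(z)}-\sqrt{\pi(z)}\big)^2\le(\mu(z)-\pi(z))^2/\pi(z)\le p^2/B .
\]
The strings with $|z|\ge3$ have total $\mu$-mass at most $r\sum_{w\ge3}(2Np\Lambda)^w/w!\le r(2Np\Lambda)^3=p^2/B$. Altogether $\|\sqrt\mu-\sqrt\pi\|^2\le N^2p^2/B=p^2N^{-12}$.

Any two nonzero vectors satisfy $\big\|f/\|f\|-g/\|g\|\big\|\le2\|f-g\|/\|f\|$. Hence $\|\sqrt{P_0}-\sqrt{Q_0}\|^2\le4p^2N^{-12}/Z$, as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:no}]
Suppose that the bound fails. We will find a satisfying assignment. With $\nu=ZQ_0$ and $\eta=N^{-5}$, we have $\|\sqrt\nu-\sqrt\pi\|\le\eta p$. For every $z=\{(i,\sigma),(j,\sigma')\}$, it follows that
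\begin{equation}\label{eq:entry}
|\nu(z)-\pi(z)|\le\eta p\big(2\sqrt{\pi(z)}+\eta p\big)=O\big(\eta p^2\sqrt{1+K_{ij}}\big).
\end{equation}

Put $\lambda_i(\sigma)=3\sigma$ for items and $\lambda_i(\sigma)=1/(2\Lambda)$ for markers. For $i$ on the left and $j$ on the right, let
\[
Y_{ij}=p^{-2}\sum_{\sigma,\sigma'}\lambda_i(\sigma)\lambda_j(\sigma')\,\nu\big(\{(i,\sigma),(j,\sigma')\}\big).
\]
The matrix $Y$ is obtained from the matrix of $\nu$ by taking linear combinations of rows and of columns. So its rank is at most $r$.

Evaluate the same sums with $\pi$ in place of $\nu$, and bound the difference by \eqref{eq:K} and \eqref{eq:entry}. If $i$ or $j$ is a marker, we use $K_{ij}\le\Lambda^2$. The result is
\[
Y_{ij}=\begin{cases}
\mathbf 1[\text{same mode}]+O(\eta)&\text{for two markers,}\\
O(\eta)&\text{for a marker and an item,}\\
A_{ij}+O(\eta)&\text{for filled pairs,}\\
O(\eta\sqrt B)=O(N^2)&\text{for palette pairs.}
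\end{cases}
\]

For each item $i$ that is not a color, define $u_i\in\mathbb R^6$ from its pairs with the six colors on the opposite side. We take the entry of $A$ if the pair is filled and the entry of $Y$ if it is a palette pair. So stars get the all-ones vector, and the vector of a variable or clause is supported on its palette.

Let $(i,j)$ be a filled pair in which neither item is a color. Consider the submatrix of $Y$ formed by the $r-6$ markers and the six colors on each side, together with row $i$ and column $j$. It has order $r+1$, so its determinant is zero. Entry by entry, it is within $O(\eta)$ of
\[
\begin{pmatrix}I_{r-6}&0&0\\0&I_6&u_j\\0&u_i^{\mathsf T}&A_{ij}\end{pmatrix},
\]
whose determinant is $A_{ij}-\ip{u_i}{u_j}$. Each term in the Leibniz formula has at most two factors of size $O(N^2)$, and its other factors are $O(1)$. Therefore
\begin{equation}\label{eq:gram}
\ip{u_i}{u_j}=A_{ij}+O(\eta N^4)=A_{ij}+o(1).
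\end{equation}

Applying \eqref{eq:gram} with a star shows that the coordinates of each variable or clause vector sum to $1+o(1)$. So we can give each variable $i$, say in part $t$, a value $b$ with $u_i(t,b)\ge1/3$.

Now take any clause $j$. Some color $c=(t,b)$ in its palette has $u_j(c)\ge1/4$. Let $i$ be the variable of the clause in part $t$. The palettes of $i$ and $j$ share only $c$, so \eqref{eq:gram} gives $u_i(c)u_j(c)=o(1)$. Thus $u_i(c)=o(1)$, and $i$ did not receive the falsifying value $b$. Every clause is satisfied, which is a contradiction.
\end{proof}

\section{CONCLUSION}\label{sec:conclusion}

Conditional samples let us measure the distance from an arbitrary distribution to a class of bounded-memory models on a given tree, and find a nearly closest member. For fixed accuracy, alphabet and number of states, the time is polynomial when the output determines the states. For hidden Markov models with $r\ge33$ states it is $\exp((\log n)^{\Theta(r)})$, with the lower bound resting on randomized ETH.

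Our exponents are large, and we have not implemented the algorithms. We do not know whether polynomial time is possible for HMMs with $2\le r\le32$. It is also open whether the distance to product distributions can be estimated in time $f(\eps)\,\mathrm{poly}(n)$. Finally, our search treats the nodes independently, so it does not cover an unknown tree or parameters shared between positions.

\appendix

\section{Proofs of Lemmas~\ref{lem:sim} and~\ref{lem:ip}}\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
For a prefix $\rho$ of positive probability, let $P_\rho$ be the law of the next symbol. Let $\tilde P_\rho$ be the empirical distribution of $m=\lceil10n|\Sigma|/\eps^2\rceil$ independent samples from $P_\rho$. Define $\tilde P(z)=\prod_i\tilde P_{z_{<i}}(z_i)$.

We draw the samples for a prefix when it is first needed, and store them. An evaluation stops at the first zero factor, so we never condition on an event of probability zero. Each request uses at most $nm$ queries.

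We have $\mathbb E\,\mathrm{KL}(\tilde P_\rho\|P_\rho)\le\mathbb E\,\chi^2(\tilde P_\rho\|P_\rho)\le|\Sigma|/m$. The probability of reaching $\rho$ under $\tilde P$ is independent of $\tilde P_\rho$. The chain rule therefore gives $\mathbb E\,\mathrm{KL}(\tilde P\|P)\le n|\Sigma|/m\le\eps^2/10$. Pinsker's and Markov's inequalities finish the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ip}]
If $f=0$, return $0$. Otherwise sample $z$ from $|f|^2/\|f\|^2$. The random variable $\|f\|^2g(z)/f(z)$ has mean $\ip fg$ and second absolute moment at most $\|f\|^2\|g\|^2$. Apply the median of means to its real and imaginary parts.
\end{proof}

\section{Proof of Lemma~\ref{lem:compress}}\label{app:compress}

Consider any sketch, and list the nodes in post-order as $v_1,\dots,v_{2n-1}$. For a vector $\psi$, let $\psi_0=\psi$ and $\psi_t=(C_{v_t}\otimes I)\psi_{t-1}$. The last of these vectors is $F\psi$.

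View $\psi_{t-1}$ as a matrix with rows indexed by the input of $C_{v_t}$. Every earlier node lies either below $v_t$ or in a disjoint subtree. Hence
\begin{equation}\label{eq:factor}
\psi_{t-1}=G_{v_t}\,\psi\,O_t^{\mathsf T},
\end{equation}
where $\psi$ stands for its matrix at $v_t$, and $O_t$ is a contraction that depends only on the sketch. Put
\[
D_t=(I-C_{v_t}^*C_{v_t})^{1/2},\qquad\lambda(F,\psi)=\sum_t\|D_t\psi_{t-1}\|_{\op}^2 .
\]

\begin{claim}\label{claim:leak}
If $\|\psi\|\le1$ and $\phi$ is $(d,\tau)$-thin, then $|\ip\psi\phi-\ip{F\psi}{F\phi}|\le\sqrt{d\,\lambda(F,\psi)}+2n\tau$.
\end{claim}

\begin{proof}
Telescoping gives
\begin{equation}\label{eq:tele}
\ip\psi\phi-\ip{F\psi}{F\phi}=\sum_t\ip{D_t\psi_{t-1}}{D_t\phi_{t-1}} .
\end{equation}
Taking both vectors equal to $\phi$ shows that $\sum_t\|D_t\phi_{t-1}\|^2\le1$.

By \eqref{eq:factor}, the matrix $D_t\phi_{t-1}$ is within $\tau$ of its best rank-$d$ approximation. That approximation has nuclear norm at most $\sqrt d\,\|D_t\phi_{t-1}\|$. So the $t$-th term of \eqref{eq:tele} has modulus at most $\sqrt d\,\|D_t\psi_{t-1}\|_{\op}\|D_t\phi_{t-1}\|+\tau$. Sum over $t$ and apply the Cauchy--Schwarz inequality.
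\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compress}]
\emph{First pass.} Let $\varrho=G'_v\psi\psi^*G_v'^*$. For rows $g$ and $g'$ of $G'_v$, the corresponding entry of $\varrho$ is $\ip{f_1}{f_2}$, where
\[
f_1(x,x',y)=\overline{g(x)}\,\psi(x',y),\qquad f_2(x,x',y)=\overline{g'(x')}\,\psi(x,y).
\]
Both vectors have norm at most one. The vector $f_1$ is accessible, since it is a tensor product of accessible vectors. So Lemma~\ref{lem:ip} estimates $\varrho$, entry by entry, to operator-norm error $\eta=\gamma^2/(8nd)$ at polynomial cost. It also estimates $F'\psi$, and projecting that estimate onto the unit ball does not increase its error. Assume that all these estimates succeed.

Since $\varrho$ is positive semidefinite with trace at most one, its $(R'+1)$-st eigenvalue is at most $1/R'$. In this pass $D_t$ is the projection onto the discarded eigenvectors of the estimate. By \eqref{eq:factor} and Weyl's inequality,
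\[
\|D_t\psi_{t-1}\|_{\op}^2\le\|D_t\varrho D_t\|_{\op}\le1/R'+2\eta\le\gamma^2/(2nd).
\]
Thus $\lambda(F',\psi)\le\gamma^2/d$. Since $\ip{\psi'}\phi=\ip e{F'\phi}$, Claim~\ref{claim:leak} gives
\begin{equation}\label{eq:first}
|\ip\psi\phi-\ip{\psi'}\phi|\le2\gamma+2n\tau,\qquad\|\psi'\|\le1 .
\end{equation}

\emph{Second pass.} At $v_t$, the algorithm has $Y=\psi'_{t-1}$. The matrix $D_tYY^*D_t$ has eigenvalues $\min(\mu_i,\mu)$. Its operator norm is at most $\mu$, and its trace is at least $R\mu$. Therefore $\|D_tY\|_{\op}^2\le\|D_tY\|^2/R$. Summing over $t$ and using \eqref{eq:tele}, we obtain $\lambda(F,\psi')\le1/R\le\gamma^2/d$. Claim~\ref{claim:leak} now gives
\[
|\ip{\psi'}\phi-\ip{\hat\psi}{F\phi}|\le\gamma+2n\tau .
\]
Together with \eqref{eq:first}, this is the stated bound. Also $\|\hat\psi\|\le\|\psi'\|\le1$.

It remains to compute $YY^*$. The vector $\psi'$ is an explicit tensor network on the tree, with bonds of dimension at most $R'$. Applying $F_u$ to a finished subtree replaces that subtree by the small matrix $F_uF_u'^*$. At a leaf this is $C_uC_u'^*$, and at an internal node it is
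\[
C_u\big(F_{u0}F_{u0}'^*\otimes F_{u1}F_{u1}'^*\big)C_u'^* .
\]
So $Y$ is again a tree-shaped network with bonds of polynomial dimension. Contracting it with its conjugate, from the leaves toward $v_t$, gives $YY^*$ in polynomial time. The same recursion gives $\hat\psi=FF'^*e$.
\end{proof}

\end{document}
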